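# Hiding in the Subnet: What the Server Learns from Hierarchical Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized gradient tracking (SD-GT), due to Chen, Wang and Brinton, uses two tracking terms. The server computes one of them and never sees the other. We ask whether the server can tell which client in a subnet holds which data, when gradients carry independent Gaussian noise and device-to-device (D2D) messages are hidden from it. With at least two D2D rounds per aggregation, this leakage stays bounded over $T$ global rounds at the usual step size $T^{-1/2}$. The bound holds for smooth non-convex losses on every admissible topology, even if every client uploads in the clear in every round. For smaller steps and full participation, we determine the server's limiting accuracy exactly. On networks with positive definite weights it is governed by the biharmonic distance between the clients involved. The leakage can become unbounded if the in-subnet tracker is removed, if only one D2D round is used, or if the step size has larger order. As a consequence, SD-GT asymptotically attains the differential privacy of secure aggregation within each subnet, including the leading constant, without masks, shared seeds or additional messages.

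## I. Introduction

In federated learning (FL), $n$ clients cooperate to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $f_i$ is built from the private data of client $i$. A server that receives individual updates can learn about these data. Adding noise only delays it, since noise can be averaged over rounds. Standard accounting therefore requires a noise variance proportional to the number of rounds. Secure aggregation [4] hides the individual updates, at the cost of a separate protocol.

### A. Semi-Decentralized FL and Data Attribution

Semi-decentralized FL groups clients into subnets, which perform $K$ rounds of D2D communication between global aggregations [3]. SD-GT [1], [2] corrects the resulting drift with an inter-subnet tracker $y$, supplied by the server, and an in-subnet tracker $z$, maintained over D2D links. Its authors prefer tracking to data sharing on privacy grounds, but [1] does not quantify what the uploads reveal.

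The tracker $z$ cancels the difference between a client's gradient and the average gradient of its subnet. This suggests that the clients of a subnet eventually look alike. However, $z$ follows a public linear recursion, which the server might invert. For $K=1$ it can do so (Sec. III-C). This leads to the following question:

*Can a server that watches SD-GT for arbitrarily long work out which client in a subnet holds which data?*

For $K\ge2$ and standard step sizes, it cannot do so reliably. Within one global round, some perturbations of the noise move $z$ while leaving every upload unchanged. A difference between two clients can therefore be absorbed into $z$ once. Afterwards only its changes along the training path need to be hidden.

### B. Outline and Summary of Contributions

- We prove a leakage bound for unmodified SD-GT with Gaussian gradient noise. A change in a subnet's total loss is charged in every round. A redistribution inside a subnet is charged once, plus a term for the movement of the models. We bound this movement without any gradient diversity assumption (Theorems 1 and 2).
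- We compute the one-time charge in closed form for symmetric weights. We show that it determines the server's exact limiting accuracy for every admissible pair of instances. We also show that the tracker, the second D2D round and the step-size order $T^{-1/2}$ are each necessary (Theorems 3 and 4).
- We calibrate noise for differential privacy. For subnets of $m$ clients, the required variance is asymptotically $m$ times smaller than under local accounting, and this factor is tight (Sec. IV-C).

## II. Related Works

**Privacy of gossip.** Cyffers et al. [7] showed that gossip amplifies privacy against an observer with a partial view. Bellet et al. [8] gave an accounting framework for linear decentralized algorithms, based on worst-case bounded sequences of gradient differences.

The closest result is that of Koskela and Kulkarni [9]. For an observer of one node in symmetric gossip averaging, they obtain the centralized squared sensitivity $T/n+O(1)$. This requires a spectral condition, which fails, for example, for nearby nodes on a large ring. They also note that their guarantee does not necessarily cover gradients evaluated at hidden iterates.

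Our algorithm and observer are different: the observer sees every node once per $K$ steps. We obtain the aggregate rate on every topology, allow non-convex gradients at hidden iterates, and bound the leakage of a redistribution uniformly in $T$. The minimum-norm description of a linear Gaussian view, used in Lemma 5, appears in [8], [9].

**Masking and private tracking.** Secure aggregation [4] and pairwise-cancelling noise [5] hide individual updates through added shared randomness. One-time zero-sum masks protect the affine parts of the losses [6]. Differentially private gradient tracking [10] perturbs messages to protect against an eavesdropper. We study the protection that the tracker itself provides.

**Amplification by iteration.** Hiding a discrepancy by shifting later noise is the method of [11], [12], where only the last iterate of a convex problem is released. For general non-convex losses, hiding the iterates need not help [13]. The observation that successive gradient differences have small sensitivity underlies DIFF2 [14]. Our coupling uses both ideas, together with fully adaptive composition [16] for Gaussian differential privacy [15].

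## III. System and Threat Model

We describe the network (Sec. III-A), the algorithm and the server's view (Sec. III-B), and two special cases (Sec. III-C).

### A. Network Model and Timescales

There are $S$ subnets of $m\ge2$ clients, so $n=Sm$. The D2D matrix $W$ is block diagonal, with one doubly stochastic block per subnet. Let $J$ average over all clients and $J_c$ average within each subnet. Put
$$\Pi=I-J_c,\qquad \Lambda=I-W.$$
Client variables are the rows of $n\times d$ matrices, with the Frobenius norm. We write $\mathbf 1x$ for the matrix whose rows all equal $x$. Global rounds are indexed by $t\le T$ and D2D rounds by $k\le K$. A bar denotes the average over $k$.

### B. Learning Model

Let $\nabla F(x)$ have rows $\nabla f_i(x_i)$, and let $\xi^{t,k}$ be the gradient noise. SD-GT starts with all models at a public point $x^0$ and with $y^1=z^1=0$. Equations (3)–(7) of [1] read
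$$
\begin{aligned}
u^{t,k}&=\nabla F(x^{t,k})+\xi^{t,k}+z^t, &
x^{t,k+1}&=W\big(x^{t,k}-\gamma(u^{t,k}+y^t)\big),\\
z^{t+1}&=z^t-\Lambda\bar u^t, &
\tilde x^t&=x^{t,K+1}-x^{t,1}+K\gamma y^t .
\end{aligned}\tag{1}
$$

In each round the server draws a fresh uniform sample of $h$ clients from each subnet and receives their rows of $\tilde x^t$. Let $c_s$ be the sample mean in subnet $s$, and let $c$ be the mean of the $c_s$. The server sets $x_{\rm g}^{t+1}=x_{\rm g}^t+c$. A sampled client of subnet $s$ replaces its model by $x_{\rm g}^{t+1}$ and its $y$ by $(c_s-c)/(K\gamma)$. The other clients keep both.

**The server's view.** The server follows the protocol, does not hear D2D messages, and does not collude with clients. We give it the samples and all rows of $\tilde x^1,\dots,\tilde x^T$. This is its actual view when $h=m$, and more than its view otherwise.

The server knows $W$ and two candidate instances $F=(f_i)$ and $F'=(f_i')$. Let $P,P'$ be the corresponding laws of its view, and let $\Phi$ be the standard normal distribution function. We call the views **$(\mu,\eta)$-close** if
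$$P(A)\le\Phi\big(\Phi^{-1}(P'(A))+\mu\big)+\eta\quad\text{for every event }A,\tag{2}$$
and likewise with $P,P'$ exchanged. For $\eta=0$ this is the condition of $\mu$-Gaussian differential privacy [15].

Let $\mathrm{Acc}_T$ be the best probability of identifying an instance chosen by a fair coin. Then (2) gives $\mathrm{Acc}_T\le\Phi(\mu/2)+\eta/2$.

**Differences between instances.** Define
$$B(x)=\nabla F'(\mathbf 1x)-\nabla F(\mathbf 1x),\qquad b=\Pi B(x^0),\qquad \Delta_c=\sup_x\|J_cB(x)\|.$$
We call $F'$ a **reassignment** of $F$ if $\Delta_c=0$. Any permutation of the datasets within subnets is a reassignment. So is any exchange of records between equally sized datasets in a subnet.

### C. Connection with Existing Methods

**Case 1: One D2D round ($K=1$, $h=m$).** The in-subnet update is then of the classical gradient tracking type, and $\tilde x^t=-\gamma Wu^{t,1}$. If $W$ is invertible, the server recovers every $u^{t,1}$, then every $z^t$, and finally every noisy local gradient.

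**Case 2: No in-subnet tracker ($z\equiv0$).** This includes semi-decentralized FedAvg [3], where also $y\equiv0$. Differences between clients then enter the uploads afresh in every round.

## IV. Analysis and Optimization

We state the assumptions (Sec. IV-A), prove the main results (Sec. IV-B), and choose the noise and step size jointly (Sec. IV-C). Norms of sequences and the supporting lemmas are in the appendix.

### A. Privacy Analysis Assumptions

**Assumption 1 (Losses).** In both instances, every local loss has an $L$-Lipschitz gradient and satisfies $f_i(x^0)-\inf f_i\le H$.

**Assumption 2 (Mixing).** $\omega:=1-\|W-J_c\|_2>0$.

**Assumption 3 (Noise).** The entries of all $\xi^{t,k}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption 4 (Sampling).** $h\ge\min(m,\,8m^{2/3})$.

Assumption 2 is the mixing assumption of [1], and it allows directed graphs. It makes $\Lambda$ invertible on the range of $\Pi$, with an inverse $\Lambda^\dagger$ of norm at most $1/\omega$. Assumption 1 implies $\|\nabla F(\mathbf 1x^0)\|^2\le2nLH$, and hence $\|b\|^2\le 8nLH$.

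Throughout, $C$ and $c_0\le1$ denote positive constants that depend only on $K$, $\omega$ and $h/m$. The value of $C$ may change between lines.

### B. Privacy Analysis Results

Two quantities govern the leakage. The first is the least noise energy needed to hide a constant gradient difference $b$:
$$
\begin{aligned}
\mathcal E_T(b)=\min_\delta\ &\sum_{t\le T,\,k\le K}\|\delta^{t,k}\|^2\\
\text{s.t. }\ &e^1=b,\qquad e^{t+1}=We^t-\Lambda\bar\delta^t,\\
&\sum_{k=1}^KW^{K-k+1}(e^t+\delta^{t,k})=0\quad(t\le T).
\end{aligned}\tag{3}
$$
The choice $\delta^{t,k}=-b$ is feasible. The minimum is nondecreasing in $T$, and we write $\mathcal E(b)$ for its limit. Replacing $\delta$ by $\Pi\delta$ preserves feasibility, so the minimizer lies in the range of $\Pi$. For $K\ge2$, Lemma 2 shows that
$$\mathcal E(b)\le 9K\omega^{-4}\|b\|^2.\tag{4}$$

The second quantity is the movement of the models:
$$R^2=\sum_{t\le T,\,k\le K}\|x^{t,k}-\mathbf 1x_{\rm g}^t\|^2+n\sum_{t\le T}\|x_{\rm g}^{t+1}-x_{\rm g}^t\|^2.$$

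**Theorem 1 (Leakage).** *Let Assumptions 1–3 hold, with $K\ge2$, $\gamma L\le1$ and any $h$. Suppose that $\Pr(R>r)\le\eta$ under both instances. Then the views are $(\mu,\eta)$-close, where*
$$\sigma\mu=\sqrt{TK\Delta_c^2+\mathcal E_T(b)}+CL\,(r+\gamma\|b\|).\tag{5}$$

*Proof.* Run SD-GT on $F$ with noise $\xi$. We construct a shift $\delta$ such that the run on $F'$, with noise $\xi+\delta$ and the same samples, produces the same view.

Let $(\delta_0,e)$ attain (3). Put $B^t=B(x_{\rm g}^t)$, $D^1=0$ and $D^t=\Pi(B^t-B^{t-1})$ for $t\ge2$. With the linear maps $w_k(\cdot)$ of Lemma 2, define
$$w^{t,k}=e^t+\delta_0^{t,k}+w_k(D^t),\qquad \zeta^t=e^t+D^t-\Pi B^t,$$
$$v^{t,1}=0,\qquad v^{t,k+1}=W(v^{t,k}+w^{t,k}).$$
The constraints in (3) and Lemma 2 give
$$v^{t,K+1}=0,\qquad \zeta^1=0,\qquad \zeta^t-\Lambda\bar w^t=e^{t+1}-\Pi B^t=\zeta^{t+1}.\tag{6}$$
Now set
$$\delta^{t,k}=w^{t,k}-\zeta^t-\nabla F'(x^{t,k}-\gamma v^{t,k})+\nabla F(x^{t,k}).$$
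This shift depends only on earlier samples and on noise drawn before $\xi^{t,k}$. By (1), (6) and induction, the shifted run on $F'$ satisfies
$$x'=x-\gamma v,\qquad u'=u+w,\qquad z'=z+\zeta,\qquad y'=y.$$
In particular, $v$ vanishes at both ends of each round, so the two runs have the same uploads and the same server replies.

It remains to bound the shift. Write
$$\delta^{t,k}=\big(\delta_0^{t,k}-J_cB^t\big)+\big(w_k(D^t)-D^t\big)-\varrho^{t,k},$$
where $\varrho^{t,k}=\nabla F'(x^{t,k}-\gamma v^{t,k})-\nabla F(x^{t,k})-B^t$.

The two parts of the first bracket are orthogonal, so its squared sequence norm is at most $\mathcal E_T(b)+TK\Delta_c^2$. Smoothness gives $\|D\|\le2LR$, so the second bracket has norm at most $CLR$. Smoothness also gives $\|\varrho\|\le2LR+\gamma L\|v\|$.

Since $W$ contracts the range of $\Pi$ by the factor $1-\omega$, (3) and (4) give
$$\|e\|\le(\|b\|+2\|\delta_0\|)/\omega\le C\|b\|.$$
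Hence $\|v\|\le K\|w\|\le C(\|b\|+LR)$. Therefore $\|\delta\|\le\sigma\mu$ whenever $R\le r$, and Lemma 1 yields (2). Exchanging $F$ and $F'$ completes the proof. ∎

To apply Theorem 1 we need to control the realized iterates. The bounds in [1] concern the server model averaged over the samples, so we prove what is needed directly. Write $\mathcal G_T=\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_{\rm g}^t)\|^2$.

**Theorem 2 (Movement and convergence).** *Under Assumptions 1–4 and $\gamma L\le c_0$,*
$$\mathbb ER^2\le r_T^2:=Cn(\gamma H+\gamma^2\sigma^2dT),\qquad \mathcal G_T\le C\Big(\frac{H}{\gamma T}+\gamma L\sigma^2d\Big).$$
*If $h=m$, then also $\Pr(R>r_T)\le e^{-ndKT}$ and*
$$\mathcal G_T\le\frac{4H}{\gamma KT}+\frac{6\gamma L\sigma^2d}{n}+\frac{3L^2r_T^2}{nKT}.\tag{7}$$

*Proof.* We use the notation of Appendix A, in which $|JG|^2=nT\mathcal G_T$. Let $M^t=\mathbf 1(x_{\rm g}^{t+1}-x_{\rm g}^t)$. Smoothness gives
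$$nf(x_{\rm g}^{t+1})\le nf(x_{\rm g}^t)+\langle JG^t,M^t\rangle+\tfrac L2\|M^t\|^2.$$
Because $Jz^t=0$, the average of $M^t$ over the current sample is
$$J\tilde x^t=-\gamma\sum_kJ(G^t+\theta^{t,k}+\xi^{t,k}).\tag{8}$$
Sum over $t$ and take expectations. The terms $\langle JG^t,\xi^{t,k}\rangle$ have mean zero, and $|\theta|\le L|R|$. Young's inequality then gives
$$\tfrac{K\gamma}2|JG|^2\le nH+\tfrac\gamma2L^2|R|^2+\tfrac L2|M|^2\le nH+L|R|^2.\tag{9}$$
Inserting (9) into Lemma 3 yields
$$|R|^2\le C\big(\gamma nH+\gamma^2|\xi|^2+\gamma L|R|^2\big).$$
For small $c_0$ the last term can be absorbed. Since $|\xi|^2=ndKT\sigma^2$, this bounds $\mathbb ER^2$. The bound on $\mathcal G_T$ then follows from (9).

If $h=m$, then $M^t$ equals (8), so
$$|M|^2\le3\gamma^2\big(K^2|JG|^2+KL^2|R|^2+KdT\sigma^2\big).$$
Take $c_0\le1/(6K)$. The first inequality of (9) then gives (7).

For $h=m$ we can also argue along each path. Bounding the noise terms by Cauchy–Schwarz replaces (9) with
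$$\tfrac{K\gamma}2\|JG\|^2\le nH+\tfrac\gamma2(LR+\|\xi\|)^2+\tfrac L2R^2.$$
The pathwise form of Lemma 3 now gives $R^2\le C(\gamma nH+\gamma^2\|\xi\|^2)$. The Chernoff bound $\Pr(\chi^2_j>5j)\le e^{-j}$, with $j=ndKT$, finishes the proof. ∎

**Corollary 1 (Bounded attribution leakage).** *Let Assumptions 1–4 hold, with $K\ge2$ and $\gamma L\le c_0$, and let $F'$ be a reassignment of $F$. For every $\eta\in(0,1)$ the views are $(\mu,\eta)$-close with*
$$\mu=\frac{\sqrt{\mathcal E(b)}}{\sigma}+CL\sqrt{\frac n\eta\Big(\frac{\gamma H}{\sigma^2}+d\gamma^2T\Big)}.$$
*If $h=m$, the factor $1/\eta$ can be deleted, with $\eta=e^{-ndKT}$.*

*Proof.* Combine Theorems 1 and 2, using Markov's inequality for the first claim. The term $\gamma\|b\|$ is at most $C\sqrt{n\gamma H}$. ∎

Fix $\sigma$ and let $\gamma$ be a constant multiple of $T^{-1/2}$. Then $\mathcal G_T=O(T^{-1/2})$, while $\mu$ stays bounded. In particular, no sequence of tests has both error probabilities tending to zero. A larger $\sigma$ and a smaller multiple make $\mu$ as small as desired for large $T$, with the same order of convergence.

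The next result shows how the topology enters.

**Theorem 3 (Closed form).** *Let $W$ be symmetric and satisfy Assumption 2, and let $K\ge2$. Let $b_\lambda$ be the component of $b$ in the eigenspace of $W$ with eigenvalue $\lambda$. Then*
$$\mathcal E(b)=\sum_{\lambda\ne1}\kappa(\lambda)\frac{\|b_\lambda\|^2}{(1-\lambda)^2}.$$
*Here $\kappa(0)=0$. For $\lambda\neq0$, $\kappa(\lambda)$ is the positive root of*
$$\frac{\kappa^2}{K^2(1-\lambda)^2}+\frac{(1+\lambda)\kappa}{K(1-\lambda)}=\frac{N}{K-N},\qquad N=N(\lambda)=\frac{(\sum_{k=1}^K\lambda^k)^2}{\sum_{k=1}^K\lambda^{2k}}.\tag{10}$$
*Consequently $\sqrt{\mathcal E(b)}\le2\|\Lambda^\dagger b\|$. If $W$ is positive definite, then also $\sqrt{\mathcal E(b)}\ge\|\Lambda^\dagger b\|$.*

*Proof.* Problem (3) separates over eigenvectors and model coordinates. For $\lambda=0$ the last constraint is void, so the cost is zero.

Otherwise put $\ell=1-\lambda$ and $\chi=1-N/K\in(0,1)$. Split the all-ones vector of $\mathbb R^K$ as $\mathbf 1_\parallel+\mathbf 1_\perp$, along and orthogonal to $(\lambda^{K-k+1})_k$. These parts have squared norms $N$ and $K-N$.

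In a round with scalar state $e$, the constraint forces the parallel part of $\delta$ to be $-e\mathbf 1_\parallel$. Of the remaining directions, only $\mathbf 1_\perp$ affects the next state. We may therefore take $\delta=-e\mathbf 1_\parallel+g\mathbf 1_\perp$. This costs $K((1-\chi)e^2+\chi g^2)$ and leads to the state $e-\ell\chi(e+g)$.

Minimizing over $g$ shows inductively that the optimal cost of $T$ rounds is $K\pi_Te^2$, where
$$\pi_0=0,\qquad \pi_{T+1}=1-\chi+\frac{(1-\ell\chi)^2\pi_T}{1+\ell^2\chi\pi_T}.\tag{11}$$
The sequence is nondecreasing, and it is bounded by (4). Its limit is a fixed point of (11), which simplifies to
$$\ell^2\pi^2+\ell(2-\ell)\pi=(1-\chi)/\chi.$$
Substituting $\kappa=K\ell^2\pi$ gives (10). Lemma 4 gives the two inequalities. ∎

Suppose clients $i$ and $j$ of one subnet swap their datasets. With $\mathbf 1_i$ the $i$th unit vector,
$$\|\Lambda^\dagger b\|=\|\Lambda^\dagger(\mathbf 1_i-\mathbf 1_j)\|\cdot\|\nabla f_i(x^0)-\nabla f_j(x^0)\|.$$
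The first factor is the biharmonic distance between the two clients [17]. The bounds in Theorem 3 do not depend on $K$. Thus, for positive definite $W$, D2D rounds beyond the second change $\sqrt{\mathcal E(b)}$ by at most a factor of two.

**Theorem 4 (Exact limit and necessity).** *Let Assumptions 1–3 hold with $h=m$, and let $F'$ be a reassignment of $F$. Let $T\to\infty$ and $\gamma=\gamma_T\to0$, with everything else fixed.*

1. *If $K\ge2$ and $\gamma^2T\to0$, then*
$$\mathrm{Acc}_T\longrightarrow\Phi\Big(\frac{\sqrt{\mathcal E(b)}}{2\sigma}\Big)<1.$$
2. *Let $W$ be symmetric positive definite and $b\ne0$. If $K=1$, or if $z$ is held at zero, then $\mathrm{Acc}_T\to1$.*
3. *There is a convex quadratic example with $K=2$ in which $\mathrm{Acc}_T\to\frac12$ if $\gamma^2T\to0$, and $\mathrm{Acc}_T\to1$ if $\gamma^2T\to\infty$.*

*Proof.* For part 1, Corollary 1 gives the upper bound. Lemma 5, with $T_0\to\infty$, gives the lower bound.

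For part 2, first let $K=1$. The constraint in (3) forces $\delta^{t,1}=-e^t$. Hence $e^t=b$ for all $t$, and $\mathcal E_{T_0}(b)=T_0\|b\|^2$. If instead $z\equiv0$, the state in Lemma 5 is $e^t\equiv b$. By Cauchy–Schwarz, each round then costs at least $\|\sum_{k=1}^KW^kb\|^2/K>0$. In both cases the energy diverges, and Lemma 5 applies.

For part 3, the example of Lemma 6 has $b=0$. Part 1 gives the first limit, and that lemma gives the second. ∎

Part 1 includes runs that converge, such as those with $\gamma=T^{-2/3}$. In these runs the server's limiting accuracy depends on the losses only through their gradients at $x^0$.

### C. Learning-Privacy Co-Optimization

We now consider ordinary differential privacy. Call two instances *adjacent* if they differ at one client $i$ and $\sup_x\|\nabla f_i'(x)-\nabla f_i(x)\|\le\Delta$. Then $\Delta_c\le\Delta/\sqrt m$.

For a target $\mu$, composing the $TK$ noisy local gradients requires $\sigma=\Delta\sqrt{TK}/\mu$. If an ideal secure aggregator released only their subnet sums, the same accounting would require $\sigma=\Delta\sqrt{TK/m}/\mu$.

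**Corollary 2.** *Let Assumptions 1–3 hold, with $h=m$ and $K\ge2$. For a sufficiently large constant $C$, choose*
$$\sigma=\frac{\Delta\sqrt{TK/m}+Cn\sqrt{LH}}{\mu},\qquad\gamma=\sqrt{\frac{nH}{Ld\sigma^2KT}}.$$
*Once $T$ is large enough that $\gamma L\le c_0$, the views of any two adjacent instances are $(\mu,e^{-ndKT})$-close. Moreover, with the other parameters fixed,*
$$\mathcal G_T\le\frac{10\,\Delta\sqrt{LHd}}{\mu\sqrt{nm}}+O(T^{-1/2}).$$

*Proof.* These choices give $r_T^2\le Cn^2H/L$, with a constant independent of the one in $\sigma$. By (4) and $\|b\|^2\le8nLH$, the right side of (5) with $r=r_T$ is at most $\Delta\sqrt{TK/m}+Cn\sqrt{LH}$. The bound on $\mathcal G_T$ follows by substitution into (7). ∎

For $S=1$, this is the usual stationarity bound for noisy gradient descent with a trusted curator.

The leading term of $\sigma$ cannot be reduced when $\Delta^2\le2LH$. To see this, let every loss be $\frac L2\|x-x^0\|^2$, and let $F'$ add a linear term of slope $\Delta$ at one client. The mean model of that subnet obeys a linear recursion, and in each round the server knows its starting point and its $y$ term. Removing these leaves $T$ independent Gaussian observations. Their total squared standardized mean difference is
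$$\frac{T\,N(1-\gamma L)\,\Delta^2}{m\sigma^2},$$
and $N(1-\gamma L)\to K$ as $\gamma\to0$.

## V. Numerical Evaluation

We illustrate the formulas on one subnet with $W=(I+J)/2$. Two clients swap datasets, and their initial gradients differ by $0.1\sigma$ in norm. The table lists the optimal accuracy $\Phi(\sqrt{\mathcal E_T}/2\sigma)$ in the linearized model of Lemma 5. The values come from (3) and (11), not from simulation.

| Method | $T=1$ | $T=10$ | $T=100$ | $T=1000$ |
|---|---|---|---|---|
| No in-subnet tracker, $K=2$ | 0.538 | 0.618 | 0.829 | 0.999 |
| SD-GT, $K=1$ | 0.528 | 0.588 | 0.760 | 0.987 |
| SD-GT, $K=2$ | 0.538 | 0.583 | 0.586 | 0.586 |

With both the tracker and a second D2D round, almost all of the leakage occurs in the first ten global rounds.

## VI. Conclusion

The in-subnet tracker of SD-GT also conceals where data are held. With $K\ge2$, this leakage stays bounded for step sizes of order up to $T^{-1/2}$, and that order is sharp. For a change at one client, the leading privacy cost equals that of secure aggregation in its subnet.

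The results require isotropic Gaussian noise and a server that follows the protocol and cannot observe D2D traffic. The exact limit and the necessity results are proved for full participation. We have not optimized the remainder terms or Assumption 4.

## Appendix

### A. Notation

For a sequence $A=(A^t)$ or $A=(A^{t,k})$, let $\|A\|^2$ be the sum of the squared norms of its terms over $t\le T$ and $k\le K$. For a random sequence put $|A|=(\mathbb E\|A\|^2)^{1/2}$, and similarly $|R|=(\mathbb ER^2)^{1/2}$. These moments are finite, because the iterates are Lipschitz functions of the noise for each choice of samples.

Define
$$G^t=\nabla F(\mathbf 1x_{\rm g}^t),\qquad \theta^{t,k}=\nabla F(x^{t,k})-G^t.$$
By smoothness, both $\theta$ and the sequence $(G^{t+1}-G^t)_t$ have norm at most $LR$.

### B. Supporting Lemmas

**Lemma 1 (Adaptive shift lemma; cf. [16]).** *Let $\xi_1,\dots,\xi_p$ be independent $\mathcal N(0,\sigma^2I)$ vectors, and let $U$ be independent of them. Let each $\delta_j$ be a function of $(U,\xi_1,\dots,\xi_{j-1})$. Suppose that $V(U,\xi)=V'(U,\xi+\delta)$ and $\Pr(\|\delta\|>\sigma\mu)\le\eta$. Then the laws $P$ of $V(U,\xi)$ and $P'$ of $V'(U,\xi)$ satisfy (2).*

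*Proof.* Rescale so that $\sigma=1$. By continuity we may assume $\mu>0$. Set the shifts to zero from the first index at which their accumulated squared norm would exceed $\mu^2$. Append one unused Gaussian coordinate, with a shift that brings the total to exactly $\mu^2$. Each shift still depends only on the past.

Put $Z=\sum_j\langle\delta_j,\xi_j\rangle/\mu$. Successive conditioning gives $\mathbb Ee^{aZ}=e^{a^2/2}$ for all real $a$, so $Z$ is standard normal.

Let $E$ be the event $V'(U,\xi+\delta)\in A$. Then $\Pr(E)\ge P(A)-\eta$. Translating the Gaussian coordinates one at a time gives
$$P'(A)=\mathbb E\big[1_E\,e^{-\mu Z-\mu^2/2}\big].$$
Among events of probability $\Pr(E)$, the right side is smallest for an upper tail of $Z$. Its value there is $\Phi(\Phi^{-1}(\Pr(E))-\mu)$. Rearranging gives (2). ∎

**Lemma 2 (Hidden direction lemma).** *Let $K\ge2$ and $D=\Pi D$. Put $a=\frac K{K-1}(\Lambda^\dagger)^2D$ and*
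$$w_1(D)=a,\qquad w_k(D)=\Lambda a\ \ (1<k<K),\qquad w_K(D)=-Wa.$$
*Then*
$$\sum_kW^{K-k+1}w_k(D)=0,\qquad\Lambda\bar w(D)=D,\qquad\|w_k(D)\|\le2\omega^{-2}\|D\|.$$
*In particular, (4) holds.*

*Proof.* The first sum telescopes to $W^Ka+(W^2-W^K)a-W^2a=0$. Next, $\sum_kw_k(D)=(K-1)\Lambda a$, which gives the second identity. The norm bound follows from $\|\Lambda^\dagger\|_2\le1/\omega$ and $\|W\|_2\le1$.

In (3), choose $\delta^{1,k}=w_k(b)-b$. Then $e^2=0$, so all later shifts can be zero. This proves (4). ∎

**Lemma 3 (Deviation lemma).** *Under Assumptions 1–4 and $\gamma L\le c_0$,*
$$|R|\le C\gamma\big(\|G^1\|+|\xi|+|JG|\big).$$
*If $h=m$, this holds along every path, with $R$, $\|\xi\|$ and $\|JG\|$ in place of their root mean squares.*

*Proof.* Put $\alpha=h/m$, $\beta=1-\alpha$ and $\nu^2=\frac{m-h}{h(m-1)}$. Assumption 4 gives $\nu\le\alpha/20$. Following the correction terms of [1], define
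$$X^t=x^{t,1}-\mathbf 1x_{\rm g}^t,\qquad Y^t=K\gamma\big(y^t+(J_c-J)G^t\big),\qquad Z^t=z^t+\Pi G^t.$$

*The in-subnet tracker.* We have $Z^t=\Pi Z^t$, and (1) gives
$$Z^{t+1}=WZ^t-\Lambda(\bar\theta^t+\bar\xi^t)+\Pi(G^{t+1}-G^t).$$
Hence $|Z|\le C(\|G^1\|+|\xi|+L|R|)$. Set
$$a^{t,k}=Z^t+JG^t+\theta^{t,k}+\xi^{t,k},\qquad \Gamma=\gamma\big(\|G^1\|+|\xi|+|JG|+L|R|\big).$$
Then $u^{t,k}+y^t=a^{t,k}+Y^t/(K\gamma)$ and $\gamma|a|\le C\Gamma$.

*The uploads.* Let $\overline W=\frac1K\sum_{k=1}^KW^k$ and $\phi^t=-\gamma\sum_kW^{K-k+1}a^{t,k}$, so that $|\phi|\le C\Gamma$. Unrolling one round gives $\tilde x^t=\hat x^t-K\gamma(J_c-J)G^t$, where
$$\hat x^t=(W^K-I)X^t+(I-\overline W)Y^t+\phi^t.$$
Note that $J_c\hat x^t=J_c\phi^t$.

Let $Q^t$ be the matrix whose rows in each subnet equal the sample mean of $\hat x^t$ in that subnet. Then $\mathbf 1(x_{\rm g}^{t+1}-x_{\rm g}^t)=JQ^t$. By the variance formula for sampling without replacement, the average of $\|Q^t\|^2$ over the sample is $\|J_c\hat x^t\|^2+\nu^2\|\Pi\hat x^t\|^2$. Therefore
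$$|Q|\le2\nu(|X|+|Y|)+C\Gamma.\tag{12}$$

*The inter-subnet tracker.* The matrix $Y^{t+1}-K\gamma(J_c-J)(G^{t+1}-G^t)$ agrees with $Y^t$ on unsampled rows and with $(I-J)Q^t$ on sampled rows. The latter matrix is constant on each subnet. Thus
$$|Y|\le\sqrt{\beta|Y|^2+\alpha|Q|^2}+C\Gamma.$$
If $|Y|\ge C\Gamma$, squaring gives $\alpha|Y|^2\le\alpha|Q|^2+2C\Gamma|Y|$. In either case, after enlarging $C$,
$$|Y|\le|Q|+C\Gamma.$$

*The models.* We have $X^1=0$. The matrix $X^{t+1}$ vanishes on sampled rows and agrees with $W^KX^t-\overline WY^t+\phi^t-JQ^t$ elsewhere. Hence
$$|X|\le\sqrt\beta\,|X|+|Y|+|Q|+C\Gamma.$$
Since $1-\sqrt\beta\ge\alpha/2$, we obtain $|X|+|Y|\le(5/\alpha)|Q|+C\Gamma$. Together with (12) and $10\nu/\alpha\le1/2$, this bounds each of $|Q|$, $|X|$ and $|Y|$ by $C\Gamma$.

Finally,
$$\|x^{t,k}-\mathbf 1x_{\rm g}^t\|\le\|X^t\|+\|Y^t\|+\gamma\sum_j\|a^{t,j}\|.$$
Thus $|R|\le C\Gamma$. For small $c_0$, the term $C\gamma L|R|$ can be absorbed. When $h=m$, no step averages over a sample, so all the estimates hold pathwise. ∎

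**Lemma 4 (Spectral lemma).** *For $K\ge2$, the root of (10) satisfies $\kappa\le4$ if $0<|\lambda|<1$, and $\kappa\ge1$ if $0<\lambda<1$.*

*Proof.* Put $\ell=1-\lambda$ and $A=K\ell/(1+\lambda)$. The left side of (10) is the increasing function $g(\kappa)=\kappa^2/(K\ell)^2+\kappa/A$. Also,
$$N=\frac{(1+\lambda)(1-\lambda^K)}{(1-\lambda)(1+\lambda^K)}.$$
Write $|\lambda|=e^{-2\tau}$.

First let $\lambda>0$. Then $A=K\tanh\tau$, $A\le K\ell\le2A$, and
$$\frac N{K-N}=\frac1{A\coth(K\tau)-1}.$$
From $K\tau\ge A$ and $e^{2A}-1\ge2A(1+A)$ we obtain $A\coth(K\tau)-1\le A^2/(1+A)$. Hence $N/(K-N)\ge A^{-2}+A^{-1}\ge g(1)$.

For the upper bound, concavity and $K\ge2$ give $q:=\tanh(K\tau/2)\le\min(1,A/2)$. Since $\coth(K\tau)=(q+q^{-1})/2$, the quantity $A\coth(K\tau)-1$ is at least $A^2/4$ when $A\le2$. It is at least $A-1\ge A/2$ when $A\ge2$. Thus $N/(K-N)\le4A^{-2}+4A^{-1}\le g(4)$.

Now let $\lambda<0$. The sum $\sum_k\lambda^k$ alternates, so $N\le1\le K/2$. Here $\tanh\tau=K/A$, and $\coth x\le1+1/x$ gives
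$$N\le\tanh\tau\,\coth(K\tau)\le K/A+1/K.$$
Since $\ell\le2$, it follows that $N/(K-N)\le2/A+2/K^2\le g(4)$. ∎

**Lemma 5 (Linearization lemma).** *In the setting of Theorem 4, for every $K\ge1$ and every fixed $T_0$,*
$$\liminf\mathrm{Acc}_T\ge\Phi\Big(\frac{\sqrt{\mathcal E_{T_0}(b)}}{2\sigma}\Big).$$
*The same holds with $z\equiv0$, if the state recursion in (3) is replaced by $e^t\equiv b$.*

*Proof.* Since $h=m$, both $x^{t,1}$ and $y^t$ are constant on each subnet. Therefore
$$-\tilde x^t/\gamma=\sum_kW^{K-k+1}u^{t,k}.$$
Fix the noise and let $\gamma\to0$. By induction over the first $T_0$ rounds, $u$, $y$ and $z$ stay bounded and all models tend to $x^0$. The rescaled uploads therefore converge to those of the recursion
$$u^{t,k}=G^1+\xi^{t,k}+z^t,\qquad z^{t+1}=z^t-\Lambda\bar u^t.$$
This limiting view has the form $\mathcal A\xi+\mathcal BG^1$ for linear maps $\mathcal A$ and $\mathcal B$. Under $F'$ its mean changes by $\mathcal Bb$.

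The constraints of (3) say exactly that $\mathcal A\delta+\mathcal Bb=0$. Their minimum-norm solution has the form $\delta_0=-\mathcal A^*p$. If $\delta_0=0$, the claim is trivial. Otherwise, the inner product of $p$ with the limiting view is Gaussian with variance $\sigma^2\|\delta_0\|^2$, and its two means differ by $\|\delta_0\|^2$.

Thresholding at the midpoint has accuracy $\Phi(\|\delta_0\|/2\sigma)$. The threshold is hit with probability zero, so the same test on the actual rescaled uploads has this limiting accuracy. The argument for $z\equiv0$ is identical. ∎

**Lemma 6 (Curvature test lemma).** *Take $S=d=1$, $m=h=K=2$, $x^0=0$ and $W=(I+J)/2$. For $a\in\{-1,1\}$, let*
$$f_1(x)=\tfrac{1+a}2x^2,\qquad f_2(x)=\tfrac{1-a}2x^2.$$
*If $\gamma\to0$ and $\gamma^2T\to\infty$, the server can determine $a$ with probability tending to one.*

*Proof.* Here $y\equiv0$. Use the coordinates $x_\pm=(x_1\pm x_2)/\sqrt2$, in which $W$ has eigenvalues $1$ and $\lambda=1/2$. In these coordinates $\nabla F=(x_++ax_-,\ x_-+ax_+)$.

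Consider one round, with superscripts denoting $k$. It starts at $(X,0)$, where $X$ is known to the server. Put $e=aX+z_-$. Then
$$
\begin{aligned}
u_+^1&=X+\xi_+^1,& u_+^2&=X-\gamma u_+^1-\gamma a\lambda u_-^1+\xi_+^2,\\
u_-^1&=e+\xi_-^1,& u_-^2&=e-\gamma\lambda u_-^1-\gamma au_+^1+\xi_-^2.
\end{aligned}
$$
From the uploads the server computes
$$
\begin{aligned}
o_+&=u_+^1+u_+^2-(2-\gamma)X=(1-\gamma)\xi_+^1+\xi_+^2-\gamma a\lambda(e+\xi_-^1),\\
o_-&=\lambda u_-^1+u_-^2=e+\lambda(1-\gamma)(e+\xi_-^1)+\xi_-^2-\gamma a(X+\xi_+^1).
\end{aligned}
$$

The next state satisfies
$$X_{\rm new}=(1-\gamma)^2X-\gamma o_+,\qquad e_{\rm new}=e-(1-\lambda)\bar u_--\gamma a(u_+^1+u_+^2).$$
Let $X_*$ and $e_*$ be the largest root mean squares of $X$ and $e$ over the $T$ rounds. These recursions give
$$X_*\le C\sigma+\gamma e_*,\qquad e_*\le\lambda e_*+C\gamma(e_*+X_*)+C\sigma.$$
For small $\gamma$, both quantities are therefore $O(\sigma)$, uniformly in $T$.

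Conditionally on the previous rounds,
$$-a\,\mathbb E[o_+o_-]=\gamma(1-\gamma)(1+\lambda^2)\sigma^2+\gamma\lambda\big(1+\lambda(1-\gamma)\big)e^2-a\gamma^2\lambda eX.$$
After subtracting its conditional mean, $o_+o_-$ is affine in $(e,X)$, with coefficients that are polynomials in the fresh noise. These centered terms are thus martingale differences with uniformly bounded variance. Summing over the rounds gives
$$-a\sum_{t\le T}o_+o_-\ \ge\ \tfrac12\gamma\sigma^2T-O_P(\gamma^2T)-O_P(\sqrt T).$$
The first term dominates. Hence the sign of $-\sum_to_+o_-$ equals $a$ with probability tending to one. ∎
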